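# Discrete-time Mean-field Stochastic $H_\infty$ Control Without Measurement of the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite horizon mean-field $H_2/H_\infty$ controller of Zhang and Ma feeds back $\mathbf Ex(k)$, which depends on the unknown disturbance. This paper asks what attenuation is possible when a particle sees only its own state history. We study a family of diffusion-free systems with a small parameter $\varepsilon$, in which a $d$-dimensional mean must be cancelled and the mean-field coupling returns $r<d$ exact scalar averages. Feedback of the mean attains the level $1$ on this family. Firstly, continuous controllers cannot attain a level below $1/(2\varepsilon)$, and Borel controllers cannot go below a constant multiple of $\varepsilon^{-(1-2r/d)_+}$. Secondly, a discontinuous controller attains the latter exponent up to $O(\log d/d)$. Thus linear controllers can be worse than the optimum by an arbitrarily large factor at fixed dimension and horizon. Thirdly, on an open set of four-state systems with horizon $4T+2$, which contains diffusion-free systems, Lipschitz controllers beat all linear ones by a factor of at least $\sqrt T/22$.

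## 1 Introduction

This paper concerns disturbance attenuation for the mean-field system

$$
\begin{cases}
x(k+1)=A(k)x(k)+\tilde A(k)\mathbf Ex(k)+B(k)\nu(k)+\tilde B(k)\mathbf E\nu(k)+F(k)u(k)\\
\qquad\qquad\quad+[C(k)x(k)+\tilde C(k)\mathbf Ex(k)+D(k)\nu(k)+\tilde D(k)\mathbf E\nu(k)]\,\omega(k),\\
z(k)=\begin{bmatrix}\Phi(k)x(k)\\ u(k)\end{bmatrix},\qquad x(0)=0\in R^n,\qquad k=0,1,\dots,K.
\end{cases}\tag{1}
$$

We call (1) *diffusion-free* if $C,\tilde C,D,\tilde D$ vanish. Zhang and Ma [1] showed that solvability of certain coupled matrix equations yields an $H_2/H_\infty$ controller of the form

$$u(k)=U(k)x(k)+\tilde U(k)\mathbf Ex(k).\tag{2}$$

Equation (1) describes one particle of a large population, and $\mathbf Ex(k)$ is the population average. In mean-field LQ control [2] this average can be computed in advance. In $H_\infty$ control it depends on the unknown $\nu$, so (2) requires an on-line measurement of the population. The theory has since been carried to continuous time, with affine terms [3], jumps [4] and unknown coefficients [5]. The necessary and sufficient condition in [5] again concerns feedback of the form (2). It is natural to ask whether such results can be improved to *local* controllers, which use only the particle's own states $x(0),\dots,x(k)$, and whether linear controllers still suffice.

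For induced norms, linear controllers often do suffice. This holds for centralized control [6] and for static teams [7]. In Witsenhausen's problem [8], nonlinear controllers win by an unbounded factor for Gaussian or bounded noise [9, 10], but Rotkowitz [11] showed that linear ones are optimal for the induced norm. Gattami [12] gave a sufficient condition for this in more general teams with signalling.

In (1) the particles can signal to one another through the term $\tilde A(k)\mathbf Ex(k)$, but this channel delivers only averages of what is sent. The closest earlier work on such limited information is due to Krieg, Novak and Ullrich [13]. Using coloured partitions and bisection, they recover a point of $R^d$ to any prescribed accuracy from $\lceil\log_2d\rceil+1$ adaptive continuous measurements. They also note that the Borsuk–Ulam theorem rules out a fully continuous procedure. We use both ideas. Our unknown, however, is a distribution whose spread is controlled only through its variance. The number of measurements needed then turns out to be about $d/2$ rather than $\log_2 d$.

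We construct diffusion-free systems $\Sigma(d,r,\varepsilon)$ in which the coupling returns $r$ exact scalar averages. For $r<d$, the best attenuation levels as $\varepsilon\to0$ are as follows.

| Controllers | Best level |
|---|---|
| feedback (2) | at most $1$ |
| linear or continuous local | $(1+O(\varepsilon^2))/(2\varepsilon)$ |
| Borel local | $\varepsilon^{-(1-2r/d)_+-O(\log d/d)}$ |

The last line is the main result. It consists of a lower bound for all Borel local controllers and a construction that nearly matches it. The construction relies on the averages being exact, so we also give a separation between Lipschitz and linear controllers that survives small changes of all coefficients.

Section 2 proves the lower bounds. Section 3 shows how to locate a mean from scalar averages. The main theorems are in Section 4, examples are in Section 5, and Section 6 concludes.

The following notation is used. The $\omega(k)$ are independent standard normal variables. A disturbance is a sequence of square integrable functions $\nu(k)$ of $\omega(0),\dots,\omega(k-1)$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $a_+=\max\{a,0\}$. For a random vector $X$, put $X^\circ=X-\mathbf EX$ and $\|X\|_2^2=\mathbf E|X|^2$. For a sequence, $\|\nu\|^2=\sum_{k=0}^K\mathbf E|\nu(k)|^2$.

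## 2 Lower Bounds for Local Controllers

**Definition 2.1** A *local controller* is a law $u(k)=\varphi_k(x(0),\dots,x(k))$ with Borel maps $\varphi_k$. Its *gain* is the least $\gamma\in[0,\infty]$ such that $\|z\|\le\gamma\|\nu\|$ for all disturbances. The gain is infinite if some disturbance produces a control that is not square integrable. We denote by

$$\gamma_{\rm Bor}\le\gamma_{\rm cont}\le\gamma_{\rm Lip}\le\gamma_{\rm lin}$$

the infima of the gain over Borel, continuous, Lipschitz and linear maps $\varphi_k$. The infimum over the feedbacks (2) is $\gamma_{\rm mf}$.

Let $d\ge2$, $r\ge0$ and $0<\varepsilon<1$. The system $\Sigma(d,r,\varepsilon)$ has state $x=(y,s)\in R^d\times R$, inputs $\nu,u\in R^d$ and horizon $K=2r+4$. Its equations are

$$
\begin{aligned}
&y(2)=\mathbf E\nu(1)+\varepsilon\,\nu(1)^\circ,\qquad y(k+1)=y(k)\quad(2\le k\le 2r+1),\\
&s(2j+1)=u_1(2j),\qquad s(2j+2)=\mathbf Es(2j+1)\quad(1\le j\le r),\\
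&y(2r+3)=\mathbf Ey(2r+2)+u(2r+2),\\
&y(2r+4)=\mathbf Ey(2r+3)+\varepsilon^{-1}y(2r+3)^\circ .
\end{aligned}\tag{3}
$$

Here $u_1$ is the first coordinate of $u$. In (3) and in later examples, state components that are not listed are zero. We take $\Phi(K)x=y/\varepsilon$ and $\Phi(k)=0$ for $k<K$. This is a diffusion-free instance of (1).

Put

$$Y=y(2),\qquad m=\mathbf EY,\qquad \sigma=\|Y^\circ\|_2,\qquad v=u(2r+2).$$

Only $\nu(1)$ affects the state, so we may set the other disturbances to zero. Then

$$
W^2:=\|\nu\|^2=|m|^2+\frac{\sigma^2}{\varepsilon^2},\qquad
\|z\|^2=\frac{|m+\mathbf Ev|^2}{\varepsilon^2}+\frac{\|v^\circ\|_2^2}{\varepsilon^4}+\|u\|^2.\tag{4}
$$

Since $\omega(0)$ has no atoms, $Y$ can have any square integrable law on $R^d$. By (4), the particles must nearly agree on a control that nearly cancels $m$. For deterministic $Y$ we have $\|z\|^2\ge|m+v|^2+|v|^2\ge W^2/2$, so every gain is at least $1/\sqrt2$.

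An *$r$-question scheme* consists of real Borel functions $\psi_1,\dots,\psi_r$ and an $R^d$-valued Borel function $g$. Its *answers* and its *decision* are

$$a_j=\mathbf E\psi_j(Y;a_1,\dots,a_{j-1}),\qquad v=g(Y;a),\qquad a=(a_1,\dots,a_r).\tag{5}$$

**Lemma 2.2** Each local controller for (3) determines an $r$-question scheme with $u_1(2j)=\psi_j$ and $u(2r+2)=g$. The scheme is continuous if the controller is. Conversely, each scheme is realized by a local controller whose other control components vanish.

*Proof* For $j\le r+1$, the nonzero entries of the state history at time $2j$ are among $Y$ and, for $i<j$, the values $s(2i+1)=\psi_i(Y;a_1,\dots,a_{i-1})$ and $s(2i+2)=a_i$. Substituting them into $\varphi_{2j}$ defines $\psi_j$ by induction, and finally $g$. Substitution preserves continuity. For the converse, read $Y$ from $y(2)$ and $a_i$ from $s(2i+2)$. ∎

The next lemma shows that a scheme cannot tell apart many points when a small amount of mass may be moved. No regularity of the questions is needed.

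**Lemma 2.3** Let $0<\eta<1$, and let $\mathcal C$ be a finite subset of the closed unit ball with $|\mathcal C|>\eta^{-r}$. For every $r$-question scheme there are distinct $c,c'\in\mathcal C$ and finitely supported laws $\mu,\mu'$ on the ball which have the same answers and satisfy

$$\mu\{c\},\ \mu'\{c'\}\ge(1-\eta)^{r+1},\qquad \mu\{0\},\ \mu'\{0\}\ge\eta .$$

*Proof* For $j=0,\dots,r$ we construct $\mathcal C_j\subset\mathcal C$ with $|\mathcal C_j|\ge\eta^j|\mathcal C|$, and laws $\mu_c$ on $\mathcal C\cup\{0\}$ for $c\in\mathcal C_j$. These laws will share their first $j$ answers and satisfy $\mu_c\{c\}\ge(1-\eta)^{j+1}$ and $\mu_c\{0\}\ge\eta$. For $j=0$ take $\mathcal C_0=\mathcal C$ and $\mu_c=(1-\eta)\delta_c+\eta\delta_0$.

Suppose stage $j<r$ is complete. All the $\mu_c$ are asked the same next question $\psi$. Put $t_c=\int\psi\,d\mu_c$. Let $t_-$ and $t_+$ be the least and greatest of these numbers, attained by laws $\mu_-$ and $\mu_+$. If $t_-=t_+$, nothing has to be changed.

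Otherwise, each interval $(1-\eta)t_c+\eta[t_-,t_+]$ lies in $[t_-,t_+]$ and has length $\eta(t_+-t_-)$. Hence some point $t$ belongs to at least $\eta|\mathcal C_j|$ of these intervals. Let $\mathcal C_{j+1}$ consist of the corresponding $c$. For each of them replace $\mu_c$ by

$$(1-\eta)\mu_c+\eta\big(\theta_c\mu_-+(1-\theta_c)\mu_+\big),$$

with $\theta_c\in[0,1]$ chosen so that the integral of $\psi$ is $t$.

A mixture of laws with common answers $a_1,\dots,a_j$ has first answer $a_1$, is therefore asked the same second question, and so on. Thus the new laws share the answers $a_1,\dots,a_j,t$. They also satisfy the mass bounds of stage $j+1$. At the end $|\mathcal C_r|>1$, which proves the lemma. ∎

**Theorem 2.4** For $\Sigma(d,r,\varepsilon)$,

$$\gamma_{\rm Bor}\ge\frac{\varepsilon^{-(1-2r/d)_+}}{36\sqrt{r+1}}.\tag{6}$$

If $r<d$, then also $\gamma_{\rm cont}\ge1/(2\varepsilon)$.

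*Proof* Consider a local controller with finite gain $\gamma$. Since $\gamma\ge1/2$, inequality (6) is clear when $2r\ge d$. Otherwise let $\delta=\varepsilon^{2r/d}/2$, and let $\mathcal C$ be a maximal $\delta$-separated subset of the unit ball. The balls of radius $\delta$ around its points cover the unit ball, so $|\mathcal C|\ge\delta^{-d}>\varepsilon^{-2r}$. Apply Lemma 2.3 with $\eta=\varepsilon^2$, and let $a$ be the common answers.

Put $R_0=\sqrt{5(r+1)}$. If $Y$ has law $\mu$, then

$$\sigma^2+|m-c|^2=\mathbf E|Y-c|^2\le4(r+1)\varepsilon^2 .$$

So $|m-c|\le R_0\varepsilon$ and $W\le R_0$. The atom at $0$ gives $\|v^\circ\|_2\ge\varepsilon|g(0;a)-\mathbf Ev|$. By (4),

$$|m+\mathbf Ev|\le\gamma R_0\varepsilon,\qquad |g(0;a)-\mathbf Ev|\le\gamma R_0\varepsilon .$$

Therefore $|c+g(0;a)|\le(2\gamma+1)R_0\varepsilon\le4\gamma R_0\varepsilon$. The same bound holds for $c'$, with the same vector $g(0;a)$. Hence $\delta\le8\gamma R_0\varepsilon$, and (6) follows from $16\sqrt5<36$.

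Now let the controller be continuous and let $r<d$. Put $\eta=\varepsilon^2/(1+\varepsilon^2)$, so that $\eta=\varepsilon^2(1-\eta)$. For a unit vector $e$, give $Y$ the law $(1-\eta)\delta_e+\eta\delta_0$. The answers form a continuous map from the sphere $S^{d-1}$ to $R^r$. By the Borsuk–Ulam theorem [14], every such map with $r<d$ takes equal values at some antipodal pair. So some $e$ and $-e$ have the same answers $a$, and we choose the sign so that $\langle g(0;a),e\rangle\ge0$.

With $\Delta=\langle g(0;a)-g(e;a),e\rangle$ we obtain

$$\langle m+\mathbf Ev,e\rangle\ge(1-\eta)(1-\Delta),\qquad \|v^\circ\|_2^2\ge\varepsilon^2(1-\eta)^2\Delta^2,\qquad W^2=2(1-\eta)^2 .$$

Thus

$$\frac{\|z\|^2}{W^2}\ge\frac{(1-\Delta)_+^2+\Delta^2}{2\varepsilon^2}\ge\frac1{4\varepsilon^2}.\qquad ∎$$

**Remark 2.5** If $Y$ were known to be deterministic, one question would suffice, because $R^d$ has a Borel injection into $R$. Inequality (6) shows that averaging defeats every encoding of this kind, even with exact real arithmetic.

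## 3 Locating a Mean by Scalar Averages

Fix positive integers $J,b,p$ and put

$$q=2^b,\qquad \alpha=\min\{1,2p/d\},\qquad Q=[-\tfrac12,\tfrac12]^d .$$

Throughout this section we assume $q>dJ$. We need a code whose increments are bounded by *squared* distances, since the error made by averaging such a code is controlled by a variance. A nonconstant code of this kind cannot exist on a cube, but it does exist on the pieces of a suitable partition.

**Lemma 3.1** For every integer $N\ge1$ there are a partition of $Q$ into Borel sets $Q_0,\dots,Q_{q-1}$, some possibly empty, and Borel maps $h_t:Q_t\to[0,1]^p$ with finite range, such that for $x,x'\in Q_t$,

$$|h_t(x)-h_t(x')|_\infty\le q^2N^2|x-x'|^2,\tag{7}$$

$$|x-x'|_\infty\le N^{-J}+4^JN\big(2|h_t(x)-h_t(x')|_\infty\big)^{\alpha/2}.\tag{8}$$

*Proof* Call $t\in\{0,\dots,q-1\}$ *bad* for $x$ if the fractional part of $N^jx_i+t/q$ lies in $[1-1/q,1)$ for some $1\le i\le d$ and $1\le j\le J$. Each pair $(i,j)$ makes exactly one $t$ bad. Since $q>dJ$, some $t$ is not bad, and we put $x$ into $Q_t$ for the least such $t$.

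Fix $t$, and define $n_j(x)\in\mathbb Z^d$ by $n_j(x)_i=\lfloor N^jx_i+t/q\rfloor$. Let $M=\lceil(N+1)^{2/\alpha}\rceil$. Then

$$M^p\ge(N+1)^d,\qquad M\ge N^2,\qquad 2M\le(4N)^{2/\alpha}.$$

Choose an injection $\iota$ of $(\mathbb Z/(N+1)\mathbb Z)^d$ into $\{0,\dots,M-1\}^p$, and set

$$h_t(x)=\sum_{j=1}^J(2M)^{-j}\,\iota\big(n_j(x)\bmod(N+1)\big).$$

If $n_j(x)=n_j(x')$ for all $j$, then $h_t(x)=h_t(x')$ and $|x-x'|_\infty\le N^{-J}$, so (7) and (8) hold. Otherwise let $j$ be the first index at which they differ. Then

$$N^{-j}/q\le|x-x'|_\infty\le N^{1-j}.\tag{9}$$

The left inequality holds because $t$ is bad for neither point. The right one follows from $n_{j-1}(x)=n_{j-1}(x')$, or from $x,x'\in Q$ when $j=1$.

By (9), $0<|n_j(x)-n_j(x')|_\infty\le N$, so the residues modulo $N+1$ differ. The terms after the $j$th contribute at most $(2M)^{-j}(M-1)/(2M-1)\le(2M)^{-j}/2$ to $|h_t(x)-h_t(x')|_\infty$. Hence

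$$\tfrac12(2M)^{-j}\le|h_t(x)-h_t(x')|_\infty\le M^{1-j}\le N^{2-2j}.$$

The upper bound and (9) give (7). The lower bound gives $(4N)^{-j}\le(2|h_t(x)-h_t(x')|_\infty)^{\alpha/2}$, which together with (9) gives (8). ∎

Take $N=\lceil\varepsilon^{-1/J}\rceil$. In each $Q_t$ fix one representative point for each value of $h_t$. The following algorithm uses $1+b+p$ questions.

i) Ask for $\rho=\mathbf E|Y|$. If $\rho=0$, let all later questions be zero and return $\hat m=0$. Otherwise let $X$ be the Euclidean projection of $Y/(2\rho)$ onto $Q$.

ii) Start from the index set $\{0,\dots,q-1\}$. Split the current set into two equal halves, and ask for the probability that the index of the piece containing $X$ is in the first half. Keep the more probable half, or the first in case of a tie. After $b$ questions this gives an index $t$ and the number $\pi_t=\mathbf P(X\in Q_t)\ge1/q$.

iii) Ask for the $p$ coordinates of $\mathbf E[h_t(X)\mathbf 1_{\{X\in Q_t\}}]$. Division by $\pi_t$ gives $\bar h=\mathbf E[h_t(X)\mid X\in Q_t]$.

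iv) Let $\hat x$ be the first representative that minimizes $|h_t(\hat x)-\bar h|_\infty$, and return $\hat m=2\rho\hat x$.

All these operations are Borel, and we extend them by zero where they are undefined. The output $\hat m$ depends only on the answers, so it is the same for all particles.

**Theorem 3.2** Let $C_0=4^{J+3}d^{1/2}q^{3/2}$. For every square integrable $Y$, with $W$ as in (4),

$$|\hat m-m|\le C_0\,\varepsilon^{\alpha-2/J}\,W.$$

*Proof* We may assume $\rho>0$. Put $x_*=m/(2\rho)$ and $\tau=\sigma/(2\rho)$. Since $|m|\le\rho$, we have $x_*\in Q$. The projection is nonexpansive, so $\mathbf E|X-x_*|^2\le\tau^2$ and

$$\mathbf E\big[|X-x_*|^2\mid X\in Q_t\big]\le q\tau^2 .$$

Choose $x'\in Q_t$ with $|x'-x_*|^2\le q\tau^2$. Then $\mathbf E[|X-x'|^2\mid X\in Q_t]\le4q\tau^2$, and (7) gives

$$|\bar h-h_t(x')|_\infty\le4q^3N^2\tau^2 .$$

By the choice of $\hat x$, it follows that $|h_t(\hat x)-h_t(x')|_\infty\le8q^3N^2\tau^2$. Now (8) yields

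$$|\hat x-x_*|\le\sqrt q\,\tau+\sqrt d\,\big(N^{-J}+4^{J+1}q^{3/2}N^2\tau^\alpha\big).$$

Multiply by $2\rho$, and use $\rho\le W$, $\sigma\le\varepsilon W$, $N^{-J}\le\varepsilon$ and $N^2\le4\varepsilon^{-2/J}$. Since $2\rho\tau^\alpha=(2\rho)^{1-\alpha}\sigma^\alpha\le2\varepsilon^\alpha W$, we get

$$|\hat m-m|\le\Big[(\sqrt q+2\sqrt d)\,\varepsilon+2\cdot4^{J+2}d^{1/2}q^{3/2}\varepsilon^{\alpha-2/J}\Big]W.$$

As $\varepsilon\le\varepsilon^{\alpha-2/J}$, the theorem follows. ∎

## 4 Main Results

**Theorem 4.1** Let $d\ge2$, $r\ge0$ and $0<\varepsilon<1$. The system $\Sigma(d,r,\varepsilon)$ has the following properties.

1) $\gamma_{\rm mf}\le1$. If $r\ge d$, then also $\gamma_{\rm lin}\le1$.

2) If $r<d$, then
$$\frac1{2\varepsilon}\le\gamma_{\rm cont}\le\gamma_{\rm lin}\le\frac{\sqrt{1+\varepsilon^2}}{2\varepsilon}.$$

3) There is a constant $C_d$, depending only on $d$, such that
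$$\frac{\varepsilon^{-(1-2r/d)_+}}{36\sqrt{r+1}}\le\gamma_{\rm Bor}\le C_d\,\varepsilon^{-(1-2r/d)_+-(4\log_2d+6)/d}.$$

4) More precisely, if $J,b,p$ are positive integers with $2^b>dJ$ and $1+b+p\le r$, and $C_0$ is as in Theorem 3.2, then
$$\gamma_{\rm Bor}\le3C_0\,\varepsilon^{-(1-2p/d)_+-2/J}.$$

*Proof* 1) The feedback $v=-\mathbf Ey(2r+2)$ gives $\|z\|=|m|\le W$. If $r\ge d$, ask the linear questions $\psi_j=\kappa Y_j$ for $j\le d$, and put $v=-(a_1,\dots,a_d)/\kappa$. Then $\|z\|^2\le(1+\kappa^2)W^2$, and $\kappa>0$ is arbitrary.

2) The lower bound is in Theorem 2.4. For every $r$, the controller $v=-Y/2$ with zero questions gives $\|z\|^2\le(\varepsilon^{-2}+1)W^2/4$ by (4).

4) Realize the algorithm of Section 3 by Lemma 2.2, with $v=-\hat m$ and with unused questions equal to zero. To make the questions cheap, multiply the first by $\kappa>0$ and the others by $\kappa\rho$, and undo these factors in the answers. The unscaled questions after the first are bounded by $1$, so the total energy of the questions is at most $r\kappa^2W^2$. Since $v$ is deterministic, (4) and Theorem 3.2 give

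$$\|z\|\le\frac{|\hat m-m|}{\varepsilon}+|\hat m|+\kappa\sqrt r\,W\le\big(2C_0\varepsilon^{\alpha-1-2/J}+1+\kappa\sqrt r\big)W .$$

Let $\kappa\to0$, and note that $1-\alpha=(1-2p/d)_+$.

3) The lower bound is (6). For the upper bound take $J=d$, $b=\lfloor2\log_2d\rfloor+1$ and $p=r-b-1$. If $p\ge1$, apply 4) and use

$$(1-2p/d)_++\frac2d\le(1-2r/d)_++\frac{2b+4}d,\qquad 2b+4\le4\log_2d+6 .$$

If $p\le0$, the claimed power of $1/\varepsilon$ is at least $1$, and the controller $v=-Y/2$ suffices. ∎

**Remark 4.2** Define the lower and upper *exponents* of a level $\gamma$ as the lower and upper limits of $\log\gamma/\log(1/\varepsilon)$ as $\varepsilon\to0$. If $d\to\infty$ and $r/d\to\lambda<1$, both exponents of $\gamma_{\rm Bor}$ tend to $(1-2\lambda)_+$, whereas those of $\gamma_{\rm cont}$ and $\gamma_{\rm lin}$ equal $1$. The factor $2$ is the order of the moment in the $H_\infty$ norm. It enters the lower bound through the mass $\varepsilon^2$ and the upper bound through the square in (7). The lower bounds concern the attenuation requirement alone, so they apply to every mixed $H_2/H_\infty$ design with local controllers.

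We turn to a separation that needs neither discontinuous controllers nor exact averages.

**Lemma 4.3** Suppose a system (1) satisfies $\gamma_{\rm lin}>\gamma_1$ and $\gamma_{\rm Lip}<\gamma_2$. Append the columns $\kappa I_n$ to every $B(k)$, and zero columns to $\tilde B(k),D(k),\tilde D(k)$. For small $\kappa>0$, both inequalities hold on a neighbourhood of the enlarged system in the space of all coefficients of (1).

*Proof* A Lipschitz controller of finite gain has $\varphi_k(0)=0$. Apply it to two systems whose coefficients lie in a bounded set and differ by at most $\delta$. Induction on $k$ gives $\|z-z'\|\le c\,\delta\|\nu\|$, with $c$ independent of $\nu$ and $\delta$. So its gain is continuous in the coefficients. In the same way, the gain of a linear controller $u(k)=\sum_{j=1}^kU(k,j)x(j)$ is jointly continuous in the coefficients and the $U(k,j)$.

For $\kappa=0$ the new inputs change no gain. Thus for small $\kappa>0$ we have $\gamma_{\rm Lip}<\gamma_2$ near the enlarged system. At the enlarged system $\gamma_{\rm lin}>\gamma_1$, because additional disturbances cannot lower a gain.

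Suppose that a sequence of systems converging to it had linear controllers with gains at most $\gamma_1+o(1)$. We claim that the $U(k,j)$ stay bounded. Assume this for all times before $k$. The limiting matrices $B(j)+\tilde B(j)$ have full row rank. Hence every sequence $(\mathbf Ex(1),\dots,\mathbf Ex(k))$ of norm one is produced by a deterministic disturbance of uniformly bounded norm. The inequality

$$\Big|\sum_{j=1}^kU(k,j)\mathbf Ex(j)\Big|=|\mathbf Eu(k)|\le\|z\|$$

then proves the claim at time $k$. A convergent subsequence gives a linear controller of gain at most $\gamma_1$ for the enlarged system, a contradiction. ∎

**Theorem 4.4** For every integer $T\ge2$ there is a nonempty open set of systems (1), with four states, six disturbance inputs, two control inputs and horizon $K=4T+2$, on which

$$\gamma_{\rm lin}>\frac12,\qquad\gamma_{\rm Lip}<\frac{11}{\sqrt T}.$$

This set contains diffusion-free systems.

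*Proof* We pass a planar vector through a scalar average $T$ times, using $T$ rotated spirals. Spirals are classical in analog coding [15], and averaging over shifts resembles the randomized measurement of [13, Remark 5].

*Step 1: the spirals.* Identify $R^2$ with $\mathbb C$. Let $w$ be the continuous $1$-periodic function that equals $\xi$ on $[-1+1/T,0]$ and is affine on $[0,1/T]$. For $t=1,\dots,T$ and $y=|y|e^{2\pi\mathrm i\theta}\ne0$, put $\xi_t=\theta-T\ln|y|-t/T$ and

$$f_t(y)=|y|e^{w(\xi_t)/T},\qquad g_t(a)=a\,e^{2\pi\mathrm i(T\ln a+t/T)}\quad(a>0).$$

Set $f_t(0)=0$, and $g_t(a)=0$ for $a\le0$. These maps are continuous, and away from $0$ they are piecewise smooth with bounded derivatives. So they have a common Lipschitz constant $\Lambda\ge1$. Also $|f_t(y)|\le|y|$, $|g_t(a)|\le|a|$, and

$$g_t(f_t(y))=y\,e^{w(\xi_t)/T}e^{2\pi\mathrm i(w(\xi_t)-\xi_t)} .$$

The last factor is $1$ unless $\xi_t\in(0,1/T)$ modulo $1$, which happens for at most one $t$. The error $|y-g_t(f_t(y))|$ is at most $2|y|$ for that $t$, and at most $|y|/T$ for the others. Hence

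$$\sum_{t=1}^T|y-g_t(f_t(y))|^2\le5|y|^2.\tag{10}$$

*Step 2: the system.* Put $\beta_0=1/(T\Lambda^2)$, and for $t=1,\dots,T$ define

$$H_t=\frac1{\beta_0}+\sum_{i=1}^{t-1}\frac{2(T+1)L_i}{\beta_i},\qquad L_t=10\sqrt T\,H_t,\qquad\beta_t=\frac1{T\Lambda L_t}.$$

Let $x=(y,s)\in R^2\times R^2$ and $\nu,u\in R^2$. The first component takes the value $Y=\mathbf E\nu(1)+\beta_0\nu(1)^\circ$ at time $2$ and then stays constant. Round $t$ starts at time $k_t=4t-2$ and reads

$$
\begin{aligned}
s(k_t+1)&=Tu(k_t),\\
s(k_t+2)&=(\mathbf Es_1(k_t+1),\,0)+\beta_t\nu(k_t+1),\\
s(k_t+3)&=\mathbf Ey(k_t+2)+Tu(k_t+2)+\beta_t\nu(k_t+2),\\
s(k_t+4)&=\mathbf Es(k_t+3)+L_t\,s(k_t+3)^\circ+\beta_t\nu(k_t+3).
\end{aligned}
$$

We take $\Phi(k)x=s/\sqrt T$ at the times $k_t+4$, and $\Phi(k)=0$ otherwise.

*Step 3: a Lipschitz controller.* Let $Tu(k_t)=(f_t(Y),0)$ and $Tu(k_t+2)=-G_t$, where $G_t=g_t(s_1(k_t+2))$. The other controls are zero. Write $m=\mathbf EY$ and $W=\|\nu\|$. Since $s_1(k_t+2)=\mathbf Ef_t(Y)+\beta_t\nu_1(k_t+1)$ and $\|Y^\circ\|_2\le\beta_0W$,

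$$|\mathbf EG_t-g_t(f_t(m))|\le(\Lambda^2\beta_0+\Lambda\beta_t)W\le\frac{2W}T,\qquad L_t\|G_t^\circ\|_2\le L_t\Lambda\beta_tW=\frac WT .$$

Moreover,

$$s(k_t+4)=m-\mathbf EG_t-L_tG_t^\circ+\beta_t\big[\mathbf E\nu(k_t+2)+L_t\nu(k_t+2)^\circ+\nu(k_t+3)\big].$$

So $s(k_t+4)$ is within $6W/T$ of $m-g_t(f_t(m))$ in the norm $\|\cdot\|_2$. Also $\|Tu(k_t)\|_2\le W$ and $\|G_t\|_2\le2W$, whence $\|u\|^2\le5W^2/T$. By (10), the gain is at most $2\sqrt{5/T}+6/T<11/\sqrt T$.

*Step 4: linear controllers.* It suffices to consider a linear controller of gain $\gamma\le1$. Let $x^e=(y^e,s^e)$ and $u^e$ be the deterministic response to $\nu(1)=e$, with the other disturbances zero. This response is linear in $e$. If $|e|=1$, then $|u^e(k)|\le1$ and $|s^e(k)|\le T+1$.

Fix $t$. The map $e\mapsto s^e(k_t+2)$ has rank at most one, so we can choose a unit vector $e$ in its kernel. We imitate $x^e$ by a disturbance of mean zero. Let $\chi=\operatorname{sign}\omega(0)$ and $\nu=\chi\nu'$, where $\nu'(1)=e/\beta_0$ and, for $i<t$,

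$$\beta_i\nu'(k_i+1)=s^e(k_i+2),\qquad\beta_i\nu'(k_i+2)=e,\qquad\beta_i\nu'(k_i+3)=(1-L_i)s^e(k_i+3).$$

The other values of $\nu'$ are zero, so $\|\nu\|\le H_t$.

By linearity, the response is $\chi$ times a deterministic sequence, and all its means vanish. Induction on $k$ shows that $x(k)=\chi x^e(k)$ for $k\le k_t+2$, where the last step uses $s^e(k_t+2)=0$. Consequently $s(k_t+4)=\chi L_tTu^e(k_t+2)$. Since $\gamma\le1$,

$$|Tu^e(k_t+2)|\le\sqrt T\,H_t/L_t=0.1 .$$

In the deterministic response, therefore, $|s^e(k_t+4)|=|e+Tu^e(k_t+2)|\ge0.9$.

Thus each of the $T$ linear maps $e\mapsto s^e(k_t+4)$ has Frobenius norm at least $0.9$. Adding the output energies for the two coordinate vectors gives $2\gamma^2\ge0.81$. Hence $\gamma_{\rm lin}>0.6$, and Lemma 4.3 completes the proof. ∎

Both theorems use signalling through $\tilde A$. In diffusion-free systems this is unavoidable, as the next proposition shows. It adapts the known optimality of linear decisions in static Gaussian and minimax teams [16, 7].

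**Proposition 4.5** Let (1) be diffusion-free, and let $F(k)=0$ for $k>k_*$. If

$$\tilde A(k)A(k-1)\cdots A(j+1)F(j)=0\qquad(0\le j<k<k_*),\tag{11}$$

then $\gamma_{\rm Bor}=\gamma_{\rm lin}$.

*Proof* Controls after time $k_*$ may be set to zero. Let $x^0$ be the state for $u=0$. By (11),

$$x(k)=x^0(k)+\sum_{j<k}A(k-1)\cdots A(j+1)F(j)u(j)\qquad(k\le k_*).$$

So local controllers correspond to causal functions of $x^0$, and linear ones correspond to causal matrices $\Theta$. For the latter, $z^\circ=\mathcal G_0(\Theta)\nu^\circ$ and $\mathbf Ez=\mathcal G_1(\Theta)\mathbf E\nu$. The matrices $\mathcal G_i$ are affine in $\Theta$, and we omit the zero component $\nu(0)^\circ$. The squared gain is the maximum of

$$f(\Theta,S)=\sum_{i=0}^1\operatorname{tr}\big(\mathcal G_i(\Theta)S_i\mathcal G_i(\Theta)^{\mathsf T}\big)$$

over the compact convex set $S_0,S_1\ge0$, $\operatorname{tr}S_0+\operatorname{tr}S_1=1$. The function $f$ is continuous, convex in $\Theta$ and linear in $S$. The minimax theorem [17] therefore provides $S$ with $f(\Theta,S)\ge\gamma_{\rm lin}^2$ for all $\Theta$.

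Take independent $\zeta_i\sim N(0,S_i)$. Realize $\zeta_0$ as a function of $\omega(0)$, and treat $\zeta_1$ as a parameter. Apply $\nu^\circ=\zeta_0$, $\mathbf E\nu=\zeta_1$ to a Borel controller of finite gain $\gamma$. With $\bar{\mathbf E}$ denoting expectation over both variables, $\bar{\mathbf E}|z|^2\le\gamma^2$.

Let $\Pi$ be the orthogonal projection onto the linear functions of $(\zeta_0,\zeta_1)$. By Gaussianity, $\Pi$ commutes with conditioning on any family of such linear functions. Hence $\Pi u(k)$ is linear in $x^0(0),\dots,x^0(k)$, and $\Pi$ commutes with $\mathbf E=\bar{\mathbf E}[\,\cdot\mid\zeta_1]$. So $\Pi z$ is the output of some linear controller $\Theta$, and

$$\gamma^2\ge\bar{\mathbf E}|\Pi z|^2=f(\Theta,S)\ge\gamma_{\rm lin}^2.\qquad ∎$$

## 5 Examples

**Example 5.1** Table 1 evaluates the bounds of Theorem 4.1. In every row $\gamma_{\rm mf}\le1$, while $\gamma_{\rm cont}$ and $\gamma_{\rm lin}$ have exponent $1$. The first row shows that $\gamma_{\rm cont}/\gamma_{\rm Bor}$ is already unbounded for diffusion-free systems with $13$ states and horizon $26$. The constants $C_0$ are large, and we have not tried to optimize them.

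**Table 1** Bounds on the exponents of $\gamma_{\rm Bor}$ for $\Sigma(d,r,\varepsilon)$

| $d$ | $r$ | $(J,b,p)$ | lower bound | upper bound |
|---|---|---|---|---|
| 12 | 11 | (5, 6, 4) | 0 | 11/15 |
| 50 | 36 | (20, 10, 25) | 0 | 0.1 |
| 1000 | 100 | (1000, 20, 79) | 0.8 | 0.844 |
| 1000 | 250 | (1000, 20, 229) | 0.5 | 0.544 |
| 1000 | 400 | (1000, 20, 379) | 0.2 | 0.244 |
| 1000 | 521 | (1000, 20, 500) | 0 | 0.002 |

**Example 5.2** Diffusion gives a second, simpler way for the mean to reach a particle. That multiplicative noise can favour nonlinear controllers is known in other settings [18]. Take $K=6$, scalar inputs, the state $(y,s_1,s_2)\in R^3$, and

$$
\begin{aligned}
&y(4)=y(3)=y(2)=\mathbf E\nu(1)+\varepsilon\nu(1)^\circ,\\
&s_1(3)=\omega(2)\mathbf Ey(2),\qquad s_1(4)=\omega(3)\mathbf Ey(3),\qquad s_2(4)=\omega(3)s_1(3),\\
&y(5)=\mathbf Ey(4)+u(4),\qquad y(6)=\mathbf Ey(5)+\varepsilon^{-1}y(5)^\circ .
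\end{aligned}
$$

Let $\Phi(6)x=y/\varepsilon$ and $\Phi(k)=0$ for $k<6$. Then (11) holds with $k_*=4$, and (4) holds with $v=u(4)$.

For a linear controller, $v$ equals $cY$ plus a centred variable independent of $Y$. Its gain is thus at least $\max\{|1+c|,|c|\}/\varepsilon\ge1/(2\varepsilon)$. On the other hand, for $\kappa>0$ consider

$$v=-\frac{s_1(3)s_1(4)s_2(4)}{s_2(4)^2+\kappa s_1(3)^2+\kappa s_1(4)^2},$$

with $v=0$ at the origin. This function is homogeneous of degree one and smooth away from the origin, hence Lipschitz. Along trajectories,

$$v=-m\,\frac{\omega(2)^2\omega(3)^2}{\omega(2)^2\omega(3)^2+\kappa\omega(2)^2+\kappa\omega(3)^2},$$

and the fraction tends to $1$ in mean square as $\kappa\to0$. So $\gamma_{\rm Lip}\le1$. Proposition 4.5 therefore fails with diffusion. By Lemma 4.3, the ratio $\gamma_{\rm lin}/\gamma_{\rm Lip}$ exceeds any given number on some open set of three-state systems with horizon $6$.

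## 6 Conclusion

The term $\mathbf Ex(k)$ in the mean-field $H_2/H_\infty$ controller cannot be removed at a bounded cost in attenuation. Once it is removed, linear controllers are not optimal within any constant factor. On the family $\Sigma(d,r,\varepsilon)$, continuous controllers gain essentially nothing from fewer than $d$ scalar averages, while the best exponent of Borel controllers is $(1-2r/d)_+$ up to $O(\log d/d)$. We have not determined this exponent exactly for fixed $d$ and $r$. We also do not know whether $\gamma_{\rm lin}/\gamma_{\rm Lip}$ is bounded on diffusion-free systems of fixed dimension and horizon.

## References

[1] Zhang W and Ma L, Discrete-time mean-field stochastic $H_2/H_\infty$ control, arXiv:1607.00451, 2016.

[2] Elliott R J, Li X, and Ni Y H, Discrete time mean-field stochastic linear-quadratic optimal control problems, *Automatica*, 2013, 49: 3222–3233.

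[3] Fang X, Moon J, Tang M, and Meng Q, $H_2/H_\infty$ control for continuous-time mean-field stochastic systems with affine terms, arXiv:2507.19809, 2025.

[4] Han H, Ji S, and Zhang W, Finite horizon stochastic $H_2/H_\infty$ control for continuous-time mean-field systems with Poisson jumps, arXiv:2512.01000, 2025.

[5] Han H and Ji S, Reinforcement learning for finite-horizon stochastic $H_\infty$ control of linear mean-field systems, arXiv:2612.38210, 2026.

[6] Khargonekar P P and Poolla K, Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers, *Systems & Control Letters*, 1986, 6: 303–308.

[7] Gattami A, Bernhardsson B, and Rantzer A, Robust team decision theory, *IEEE Trans. Automatic Control*, 2012, 57: 794–798.

[8] Witsenhausen H S, A counterexample in stochastic optimum control, *SIAM J. Control*, 1968, 6: 131–147.

[9] Mitter S and Sahai A, Information and control: Witsenhausen revisited, in *Learning, Control and Hybrid Systems*, Springer, 1999.

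[10] Grover P and Sahai A, Is Witsenhausen's counterexample a relevant toy?, arXiv:1009.2528, 2010.

[11] Rotkowitz M, Linear controllers are uniformly optimal for the Witsenhausen counterexample, *Proc. 45th IEEE Conference on Decision and Control*, 2006.

[12] Gattami A, Deterministic team problems with signaling incentive, arXiv:1209.3135, 2012.

[13] Krieg D, Novak E, and Ullrich M, How many continuous measurements are needed to learn a vector?, arXiv:2412.06468, version of September 2026.

[14] Matoušek J, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[15] Hekland F, Floor P A, and Ramstad T A, Shannon–Kotel'nikov mappings in joint source-channel coding, *IEEE Trans. Communications*, 2009, 57: 94–105.

[16] Radner R, Team decision problems, *Ann. Math. Statist.*, 1962, 33: 857–881.

[17] Sion M, On general minimax theorems, *Pacific J. Math.*, 1958, 8: 171–176.

[18] Ding J, Peres Y, Ranade G, and Zhai A, When multiplicative noise stymies control, *Ann. Appl. Probab.*, 2019, 29: 1963–1992.
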